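# Automated Annotation under Strategic Agents: Oscillation and Exponentially Slow Settling

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who cannot afford many human labels may let its classifier label the applicants and then retrain on those labels. Xie and Zhang (2024) modeled this practice for applicants who best respond to the previous classifier. Neglecting learning error, they concluded that the acceptance rate rises in every round, and tends to one when human labels are scarce. We determine how far these conclusions extend to a logistic learner that sees $N$ applicants per round. When only the threshold is learned, monotone growth holds under explicit conditions for $N=\infty$. For finite $N$ it ends after polynomially many rounds, and the expected acceptance rate converges to a *square wave* in $\log t/\log N$. Settling takes exponentially many rounds, and we identify the exponent. In one example, the classifier alternates between accepting everyone and accepting no one, and stays near the true threshold only after about $(4/3)^N$ rounds. We then prove an $e^{\Omega(N)}$ lower bound for full logistic regression with Gaussian features and isotropic costs, in every dimension and for every fixed share of human labels. Sampling the model's labels removes the slowdown.

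## 1 Introduction

Classifiers used in lending, hiring and admission are retrained as applications accumulate, and applicants adapt to them [2]. Xie and Zhang [1] study the case where most new training labels come from the classifier itself. Each round adds $N$ *model-annotated* applicants and $K$ *human-annotated* samples to the training set. Their Theorem 3.3 states that the expected acceptance rate $a_t$ always increases. Their Proposition 3.4 states that $a_t\to1$ when $K/N$ is small.

Their model has a feature that turns out to control its long-run behavior: applicants respond to $f_{t-1}$ but are labeled by $f_t$. Consider a college whose marginal applicants work just hard enough to meet last year's cutoff. If the cutoff has fallen, however slightly, they are all recorded as qualified, and these records push it down again. If it has risen, however slightly, they are all recorded as unqualified, and these records push it up again. The process therefore has momentum. When the cutoff finally slows down, sampling noise decides the sign of the next update, and one change of sign sends it back across its whole range.

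We ask: 1) For how long can the acceptance rate keep increasing? 2) How many rounds pass before the classifier settles, and where does it settle? 3) Can more data or more human labels shorten the wait?

The closest earlier instability result is that of Jagadeesan et al. [4], whose learner oscillates when it is refit on only the latest population, with true labels. Here all data are kept, and the infinite-sample process can converge monotonically while the finite-sample process oscillates. The mechanism is a form of the noise-induced oscillation found in slow–fast systems by Freidlin [11] and Muratov et al. [12]. App. A discusses related work further. Our contributions are:

1. For a learner that refits a threshold, we find the exponent of the horizon over which $a_t$ increases, and the square wave that follows (Sec. 3.1).
2. We bound the time needed to settle by large-deviation rates. The upper and lower exponents match when two rate functions cross once (Sec. 3.2).
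3. We give an example in which $a_t$ swings between $1$ and $0$, and the limits $N\to\infty$ and $t\to\infty$ do not commute (Sec. 3.3).
4. We prove an exponential lower bound for full logistic regression, which separates it from the refined retraining process of [1] (Sec. 4).

## 2 Problem Formulation

**Agent best response.** Agents have independent features $X\sim P_X$ in $\mathbb R^d$. An agent arriving in round $t\ge1$ replaces $x$ by a maximizer $x'$ of
$$f_{t-1}(x')-(x'-x)^\top B(x'-x),$$
where $B$ is positive definite. Agents in round $0$ do not respond. An agent either stays put or goes to the boundary of $f_{t-1}$. In the second case we call it a *mover*.

**Retraining process.** Human-annotated samples $(X,Y)$ are independent draws from a distribution $D^o$ with marginal $P_X$ and $0<\Pr(Y=1)<1$. The initial set $\mathcal S_0$ holds $N$ of them. In round $t$, the classifier $f_t$ is trained on $\mathcal S_t$ and labels the $N$ arriving agents. These agents and $K=\lfloor rN\rfloor$ new human samples form the batch $\mathcal B_t$, and $\mathcal S_{t+1}=\mathcal S_t\cup\mathcal B_t$. This is the process of [1].

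The instance and the ratio $r>0$ are fixed. We write "w.h.p." for "with probability tending to one as $N\to\infty$".

**Learners.** Let $\sigma(z)=1/(1+e^{-z})$. The scoring function $h_t$ minimizes the logistic loss on $\mathcal S_t$, and $f_t=\mathbf 1(h_t\ge1/2)$. We consider two classes.

- The *threshold learner* fixes a score $z=w\cdot x$ and fits $h_t=\sigma(z-\theta_t)$. We assume $Z=w\cdot X$ has a bounded density. The movers have scores in $[\theta_{t-1}-\kappa,\theta_{t-1})$, where $\kappa=\sqrt{w^\top B^{-1}w}$.
- The *full learner* fits $h_t=\sigma(\beta_t\cdot\tilde x)$ over $\beta_t\in\mathbb R^{d+1}$, where $\tilde x=(1,x)$.

The experiments of [1] use logistic regression, while its theory assumes that $h_t$ equals the conditional label probability of the training distribution. We do not assume this. Taken literally, it makes $h_{t+1}(x)$ a convex combination of $h_t(x)$, $h_0(x)$ and $f_t(x)$. By induction these lie on the same side of $1/2$, so the classifier would never change.

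**Acceptance rate and settling time.** The acceptance rate $a_t$ is the probability that a round-$t$ agent is accepted, averaged over the training data.

**Definition 2.1 (Settling time).** $T_\varepsilon$ is the first round from which all later classifiers are within distance $\varepsilon$ of one another, and $T_\varepsilon=\infty$ if there is none. Distance means $|\theta_t-\theta_{t'}|$ for the threshold learner and $P_X(f_t\ne f_{t'})$ for the full learner.

## 3 Dynamics of the Threshold Learner

Call round $t\ge1$ *tightening* ($\pi_t=+$) if $\theta_t>\theta_{t-1}$, and *loosening* ($\pi_t=-$) otherwise. It *reverses* if $\pi_{t+1}\ne\pi_t$. Movers are labeled $0$ in tightening rounds and $1$ in loosening rounds.

The threshold rises exactly when the residuals $h_t(x)-y$ of the new batch have a positive sum. When $\theta_{t-1}$ and $\theta_t$ are both near $\theta$, the residuals of a human sample and of an agent are approximately
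$$W_\theta=\sigma(Z-\theta)-Y,\qquad
\xi^\pm_\theta=\begin{cases}\pm\tfrac12&\text{if }\theta-\kappa\le Z<\theta,\\ \sigma(Z-\theta)-\mathbf 1(Z\ge\theta)&\text{otherwise.}\end{cases}$$
This gives two drifts,
$$g_\pm(\theta)=r\,\mathbb EW_\theta+\mathbb E\xi^\pm_\theta .$$
Both are continuous, positive near $-\infty$ and negative near $+\infty$. Their difference is the mass of movers, $m(\theta)=\Pr(\theta-\kappa\le Z<\theta)$. Let $\theta^o$ solve $\mathbb EW_\theta=0$. It is the threshold learned from human labels alone.

### 3.1 Applicant welfare: the acceptance rate is a square wave

This subsection uses two assumptions.

**Assumption 3.1.** Each of $g_-,g_+$ has exactly one zero, at which it has a negative derivative. The zeros satisfy $\theta_-<\theta_+$.

**Assumption 3.2.** $\Pr(Z\ge\theta^o)>\Pr(Y=1)$.

If the density is continuous and positive, Assumption 3.1 holds for all large $r$, because $g_\pm/r\to\mathbb EW_\theta$ in $C^1$. Sec. 3.3 gives an example with small $r$. Assumption 3.2 says that the first update loosens. Put
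$$a_-=\Pr(Z\ge\theta_--\kappa),\qquad a_+=\Pr(Z\ge\theta_+).$$

We first consider the *infinite-sample process*, in which every batch is replaced by its distribution. Here the averaging argument behind Theorem 3.3 of [1] can be carried out.

**Proposition 3.3.** Under Assumptions 3.1 and 3.2, the infinite-sample threshold decreases strictly to $\theta_-$, and $a_t$ is nondecreasing with limit $a_-$.

Finite batches follow this trajectory only for a limited time. Let $Z^\theta$ be the score after best responding to $\theta$, and define
$$H(\theta)=r\,\mathbb E\sigma'(Z-\theta)+\mathbb E\sigma'(Z^\theta-\theta),\qquad \ell_\pm=\frac{H(\theta_\pm)}{2|g_\pm'(\theta_\pm)|}.$$

**Theorem 3.4 (Evolution of $a_t$).** Under Assumptions 3.1 and 3.2, w.h.p. the first reversal occurs in round $N^{\ell_-+o(1)}$. For fixed $\alpha>0$,
$$\lim_{N\to\infty}a_{\lfloor N^\alpha\rfloor}=\begin{cases}a_-&\text{if }\alpha\bmod(\ell_-+\ell_+)\in(0,\ell_-),\\ a_+&\text{if }\alpha\bmod(\ell_-+\ell_+)\in(\ell_-,\ell_-+\ell_+).\end{cases}$$
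In these two cases $\theta_{\lfloor N^\alpha\rfloor}$ converges in probability to $\theta_-$ and $\theta_+$ respectively.

Thus the number of oscillations of the *expected* acceptance rate is unbounded in $N$. Their amplitude $a_--a_+$ is at least $m(\theta_-)$, which tends to $m(\theta^o)$ as $r\to\infty$. A large share of human labels therefore does not make them small. The proofs are in App. B.2 and B.3.

### 3.2 Decision-maker welfare: the time needed to settle

We now drop both assumptions. Crossing an interval around round $t$ takes on the order of $t$ rounds. Once $t$ is exponential in $N$, rare batches have time to reverse the threshold midway. Define
$$\Lambda_\pm(\theta,\lambda)=\log\mathbb Ee^{\lambda\xi_\theta^\pm}+r\log\mathbb Ee^{\lambda W_\theta},\qquad I_\pm(\theta)=\sup_{\lambda\ge0}\{-\Lambda_\pm(\theta,\mp\lambda)\}.$$
A round of sign $\pm$ near $\theta$ reverses with probability about $e^{-NI_\pm(\theta)}$. When reversals are frequent, the direction that is harder to reverse prevails. The two directions balance on
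$$\mathcal C=\{\theta:I_+(\theta)=I_-(\theta)\}.$$
This set is nonempty and compact. Let $s_{\min}$ and $s_{\max}$ be the least and greatest values of $I_\pm$ on it.

**Theorem 3.5 (Settling exponent).**

1. If $0<s<s_{\min}$, there is $\varepsilon>0$ such that $T_\varepsilon>e^{sN}$ w.h.p. If moreover $\min(I_+,I_-)>s$ on an interval $[b,b']\supseteq\mathcal C$, then w.h.p. the threshold goes both below $b$ and above $b'$ after round $e^{sN}$.
2. If $s>s_{\max}$ and $\varepsilon>0$, then w.h.p. $\min\mathcal C-\varepsilon\le\theta_t\le\max\mathcal C+\varepsilon$ for all $t\ge e^{sN}$.
3. If $Z$ has a positive density, then $s_{\min}>0$ for every $r$. For all large $r$, the set $\mathcal C$ is also a single point, with a finite rate.

When $\mathcal C$ is a single point with rate $s^*\in(0,\infty)$, the bounds match. For every $\eta>0$ and all small $\varepsilon$, w.h.p.
$$e^{(s^*-\eta)N}\le T_\varepsilon\le e^{(s^*+\eta)N}.$$
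Doubling the data collected per round therefore roughly squares the number of rounds needed. The proof is in App. B.4.

### 3.3 An example of collapse, oscillation and recovery

The following instance has unbiased annotators and a correctly specified model for their labels. Its range of $r$ includes the value $0.05$ used in [1].

**Theorem 3.6.** Fix $r\in(0,3/16)$. Let $Z$ be uniform on $[0,L]$ and let $\kappa=L/4$. Let both true and human labels be positive with probability $\sigma(z-L/3)$.

1. For all large $L$, Assumptions 3.1 and 3.2 hold with $a_-=1$ and $a_+=0$.
2. Fix $\eta\in(0,1/3)$, then a small enough $\varepsilon>0$, then a large enough $L$. W.h.p. there is a last round with $|\theta_t-L/3|>\varepsilon L$, and it lies between $(4/3-\eta)^N$ and $(4/3+\eta)^N$.

With infinite samples, this classifier ends up accepting everyone, as [1] predicts. With large finite batches, it alternates between accepting everyone and accepting no one. It eventually stays near the true threshold $L/3$, after roughly the waiting time for a batch with no movers. In particular,
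$$\lim_{t\to\infty}\lim_{N\to\infty}a_t=1,\qquad \limsup_{N\to\infty}\limsup_{t\to\infty}a_t\le\tfrac{11}{12}+\varepsilon .$$
The proof is in App. B.5.

## 4 Impacts on Full Logistic Regression

### 4.1 A lower bound in every dimension

The full learner can also rescale and rotate its classifier. A rotation accepts some movers and rejects others, so one might hope that their effects cancel. The next theorem rules this out in the Gaussian setting.

**Assumption 4.1.** Human labels satisfy $\operatorname{Cov}(X,Y)\ne0$, and $0<D^o(1\mid X)<1$ with positive probability. In addition, either (a) $d=1$ and $X$ is sub-Gaussian with a positive density, or (b) $X$ is Gaussian with covariance $\Sigma\succ0$ and $B$ is a positive multiple of $\Sigma^{-1}$.

Case (b) includes the Gaussian data and cost matrix in the main experiments of [1].

**Theorem 4.2 (Exponential lower bound).** Under Assumption 4.1, for every $r>0$ there are $\varepsilon,s>0$ such that the full learner has $T_\varepsilon>e^{sN}$ w.h.p.

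The proof (App. B.6) follows the velocity $v_t=t(\beta_t-\beta_{t-1})$. A mover's label is determined by the sign of $v_t\cdot\tilde x$. If the classifier stays almost fixed, $v_t$ therefore performs a noisy ascent of a function that has no local maximum at zero. It is captured near a nonzero local maximum for exponentially long, and this forces the classifier to move.

### 4.2 Impact of the refined retraining process

The *refined retraining process* of [1], based on [3], labels each agent $1$ with probability $h_t(x)$. Its stability is argued in [1] under exact learning. It also holds for finite batches over an infinite horizon.

**Proposition 4.3.** Under Assumption 4.1 and refined retraining, for all $r,\varepsilon>0$ the full learner has $T_\varepsilon=0$ w.h.p.

The proof is in App. B.7. With the same learner and the same human labels, sampling the model's annotations reduces the settling time from $e^{\Omega(N)}$ to zero.

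## 5 Conclusion & Limitations

Monotone growth of the acceptance rate cannot be extended to finite-sample logistic retraining. Delayed responses make the direction of the last update self-reinforcing. This produces oscillation at polynomial times and postpones settling to exponential times.

The results rely on movers landing exactly on the old boundary, as they do in the model of [1]. We do not analyze noise in the landing point [4], which we expect to end the oscillation once updates are smaller than the noise. Our statements are asymptotic in $N$ and do not conflict with the short experiments of [1]. For the full learner with hard labels, we prove only the lower bound.

## A Related Work

**Retraining under strategic settings.** Perdomo et al. [5] prove convergence of retraining under weak feedback, and Hardt [7] gives conditions under which strong feedback can be controlled. The oscillation in [4] arises for population 0–1 risk minimization with a mixture of strategic and non-strategic agents. Farina and Perdomo [6] show that mixtures of no-regret iterates become performatively stable without continuity assumptions. Our bounds concern the individual classifiers, in a process whose data depend on two consecutive models.

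**Feedback from model annotations.** Taori and Hashimoto [3] bound bias amplification for calibrated learners when the feature distribution is fixed. Retaining past data prevents oscillation in [8] and model collapse in [9]. Our lower bounds hold even though all data are retained.

**Noise-induced oscillation.** Sampling noise can prevent last-iterate convergence in repeated games [10]. In slow–fast diffusions, rare transitions of a fast variable can create cycles, or equilibria where two transition rates balance [11, 12]. Theorem 3.5 follows that picture, with the sign of the update as the fast variable and $1/t$ as the separation of time scales. We prove the estimates directly, since our updates depend on the entire training history.

## B Derivations and Proofs

Constants $c,C>0$ do not depend on $N$ or $t$. Let $\mathcal F_t$ be the history that determines $\mathcal S_t$.

We use the Gärtner–Ellis theorem [14, Thm. 2.3.6] in the following form. Suppose $N^{-1}\log\mathbb Ee^{N\lambda\cdot G_N}$ converges to a function $\Lambda(\lambda)$ that is finite and differentiable on $\mathbb R^k$. Then $G_N$ satisfies the large deviation principle with rate $\Lambda^*(x)=\sup_\lambda\{\lambda\cdot x-\Lambda(\lambda)\}$.

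### B.1 Basic estimates for the threshold learner

Write
$$G_t=\frac1N\sum_{\mathcal B_t}(\sigma(z-\theta_t)-y),\qquad \bar G_t=\mathbb E[G_t\mid\mathcal F_t],\qquad D_t=|\theta_t-\theta_{t-1}|.$$
Note that $|G_t|\le1+r$. Lemmas about upward motion have mirror images for downward motion, with the same proofs.

**Lemma B.1.** There are $R,h_0,h_1>0$ such that w.h.p., for all $t\ge0$,
$$|\theta_t|\le R,\qquad\theta_{t+1}-\theta_t=\frac{G_t}{(t+1)H_t},\qquad h_0\le H_t\le h_1.\tag{1}$$
Here $H_t=\frac1{N(t+1)}\sum_{\mathcal S_{t+1}}\sigma'(z-\vartheta_t)$ for some $\vartheta_t$ between $\theta_t$ and $\theta_{t+1}$.

*Proof.* The threshold $\theta_t$ is the zero of the decreasing function $\Psi_t(\theta)=\sum_{\mathcal S_t}(\sigma(z-\theta)-y)$. The set $\mathcal S_t$ consists of $N+tK$ i.i.d. human samples and $tN$ i.i.d. scores, the latter shifted by at most $\kappa$.

By the strong law, there are $c,z_0,z_1$ such that w.h.p. two facts hold for all $t$. Each label is carried by at least $c|\mathcal S_t|$ points with $|z|\le z_0$. At most $c|\mathcal S_t|/2$ points have $|z|>z_1$.

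Hence $\Psi_t(-R)>0>\Psi_t(R)$ once $\sigma(z_1-R)<c/2$. Since $\Psi_{t+1}(\theta_t)=NG_t$, the mean value theorem gives the recursion. The points with $|z|\le z_0$ bound $H_t$ below, and $\sigma'\le1/4$ bounds it above. ∎

Consider an agent whose score lies neither between $\theta_{t-1}$ and $\theta_t$ nor between $\theta_{t-1}-\kappa$ and $\theta_t-\kappa$. Its residual is within $D_t/4$ of $\xi^{\pi_t}_{\theta_t}$. The excluded scores have probability $O(D_t)$. Together with Hoeffding's inequality, this gives
$$|\bar G_t-g_{\pi_t}(\theta_t)|\le CD_t+1/N,\qquad\Pr(|G_t-\bar G_t|>x\mid\mathcal F_t)\le2e^{-cNx^2}.\tag{2}$$

**Lemma B.2.** For $\mu,\varepsilon>0$ and $A>1$ there is $\delta>0$ such that w.h.p. the following holds for all $1\le T\le t\le AT$. If $\bar G_j\ge2\mu$ for all but $\delta T$ rounds $j\in[T,t)$, then
$$\theta_t-\theta_T\ge\frac\mu{h_1}\log\frac{t+1}{T+1}-\varepsilon .$$

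*Proof.* By (2), the probability that more than $\delta t$ rounds $j<t$ have $|G_j-\bar G_j|>\mu$ is at most $2^t(2e^{-cN\mu^2})^{\delta t}$. The sum over $t\ge1$ tends to zero. So w.h.p. $G_j\ge\mu$ in all but $(A+1)\delta T$ rounds of $[T,t)$. By (1), each exception costs at most $C/T$. ∎

### B.2 Proof of Proposition 3.3

Let $\phi_j(z,\theta)$ be the residual, evaluated at $\theta$, of a round-$j$ agent with original score $z$. Suppose $\theta_{j+1}\le\theta_j\le\theta_{j-1}$, omitting the last inequality if $j=0$. Then $\phi_{j+1}\le\phi_j$, by three cases.

- If $z\ge\theta_j$, both labels are $1$, and the agent does not move in round $j+1$.
- If $\theta_j-\kappa\le z<\theta_j$, round $j+1$ places the agent at $\theta_j$ with label $1$. Round $j$ gives it either label $0$, or label $1$ at a score of at least $\theta_j$.
- If $z<\theta_j-\kappa$, it moves in neither round and has label $0$ in round $j$.

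Put $\psi_j(\theta)=r\mathbb EW_\theta+\mathbb E\phi_j(Z,\theta)$. The infinite-sample threshold $\theta_t$ is the zero of $\mathbb EW_\theta+\sum_{j<t}\psi_j(\theta)$. Assumption 3.2 says that $\psi_0(\theta_0)<0$, so $\theta_1<\theta_0=\theta^o$. If $\theta_0>\dots>\theta_t$ with $t\ge1$, then
$$t\,\psi_t(\theta_t)\le\sum_{j<t}\psi_j(\theta_t)=-\mathbb EW_{\theta_t}<0,$$
so $\theta_{t+1}<\theta_t$. Comparing round $t$ with a fictitious next round that has $\theta_{t+1}=\theta_t$ gives
$$g_-(\theta_t)\le\psi_t(\theta_t)<0.\tag{3}$$
Hence $\theta_t>\theta_-$ for all $t$.

The recursion in (1) holds with $G_t=\psi_t(\theta_t)$ and $H_t$ bounded above. Since $\sum1/t$ diverges, the limit of $\theta_t$ must be the zero of $g_-$. Finally, $a_t=\Pr(Z\ge\min\{\theta_t,\theta_{t-1}-\kappa\})$ for $t\ge1$. ∎

### B.3 Proof of Theorem 3.4

Work up to round $N^A$ for a large constant $A$. Set
$$\nu=N^{-1/2}(\log N)^{2/3},\qquad\nu'=N^{-1/2}(\log N)^{3/4}.$$
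By (2) and a union bound, w.h.p. every such round $t\ge1$ satisfies
$$|G_t-g_{\pi_t}(\theta_t)|\le CD_t+2\nu.\tag{4}$$
Likewise, all batch averages of $\sigma'(z-\theta_\pm)$ are within $\nu$ of their conditional means. Write $\rho_t=\theta_t-\theta_-$. Assumption 3.1 gives $c_1|\rho_t|\le|g_-(\theta_t)|\le c_2|\rho_t|$.

**Approaching $\theta_-$.** Let $c_3=c_1/(4C)$ with $C$ from (4), and let $t_0$ be a large constant. Suppose a round $\tau\ge t_0$ satisfies
$$\pi_\tau=-,\qquad\rho_\tau\ge c,\qquad D_\tau\le c_3\rho_\tau.\tag{5}$$
Whenever $\pi_t=-$, $\rho_t\ge\nu'$ and $D_t\le c_3\rho_t$, equations (4) and (1) give
$$-2c_2\rho_t\le G_t\le-\tfrac12c_1\rho_t,\qquad D_{t+1}\le\frac{2c_2\rho_t}{h_0(t+1)}.$$
For large $t_0$, it follows that $\pi_{t+1}=-$, $\rho_{t+1}\ge\rho_t/2$ and $D_{t+1}\le c_3\rho_{t+1}$. So there is no reversal before the first round $\tau'$ with $\rho_{\tau'}<\nu'$. Until then,
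$$\rho_{t+1}=\rho_t\Big(1-\frac{\gamma_t}{t+1}\Big),\qquad\gamma_t=\frac{|G_t|}{\rho_tH_t}\in[c,C].$$

In particular $\rho_t\le C(\tau/t)^c$. When $t/\tau$ is large, all but a small fraction of the earlier rounds therefore have thresholds near $\theta_-$, and $H_t$ is near $H(\theta_-)$. Also $D_t=O(\rho_t/t)$ and $\nu=o(\rho_t)$. Hence $\gamma_t$ is arbitrarily close to $1/(2\ell_-)$ once $t/\tau$ and $N$ are large. Taking logarithms gives $\tau'=\tau N^{\ell_-+o(1)}$.

**Reversing.** We have $\tau'\ge N^c$ and $D_{\tau'}\le\nu$. While $\pi_t=-$, $|\rho_t|\le\nu'$ and $D_t\le\nu$, equation (4) gives $D_{t+1}=O(\nu'/t)\le\nu$. It also forces $G_t>0$ if $\rho_t\le-\nu'/2$. Thus $|\rho_t|\le\nu'$ from $\tau'$ until the reversal.

The variance of $W_\theta$ is bounded below on $[-R,R]$. The Berry–Esseen theorem, applied to the human part of the batch, gives $\Pr(|G_t|\ge N^{-1/2}\mid\mathcal F_t)\ge2p_0$ for a constant $p_0>0$. By Azuma's inequality, w.h.p. every interval $[T,2T)$ with $T\ge N^c$ contains at least $p_0T$ such rounds.

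Each doubling of time without a reversal therefore lowers $\rho_t$ by at least $cN^{-1/2}$. A reversal occurs within $O((\log N)^{3/4})$ doublings, that is, by round $\tau'N^{o(1)}$.

**Iterating.** Just after the reversal, $\pi_t=+$, $\theta_t=\theta_-+o(1)$ and $D_t=o(1)$. This is the mirror image of (5), with distance measured from $\theta_+$. The next reversal therefore occurs near $\theta_+$, after a further factor $N^{\ell_++o(1)}$ in time, and then (5) holds again.

It remains to start the induction. The infinite-sample thresholds are strictly decreasing, so small perturbations of finitely many of them do not change the movers' labels. By the law of large numbers and induction, the first $t_0+2$ thresholds converge in probability to their infinite-sample values. By (3) and (1), those values satisfy $\rho_{t_0}>0$ and $D_{t_0+1}\le c_2\rho_{t_0}/(h_0(t_0+1))$. So (5) holds w.h.p. at $\tau=t_0+1$.

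For $\alpha$ as in the theorem, round $t=\lfloor N^\alpha\rfloor$ thus lies w.h.p. in a run of the stated sign, with $t/\tau\to\infty$. Both $\theta_{t-1}$ and $\theta_t$ tend to the corresponding zero. Movers are accepted exactly when the sign is $-$, so bounded convergence gives the limit of $a_t$. ∎

### B.4 Proof of Theorem 3.5

**Lemma B.3.** Let $N\to\infty$ and $(\theta_{t-1},\theta_t)\to(\theta,\theta)$ with $\pi_t=\pm$ fixed. Then
$$-N^{-1}\log\Pr(\pi_{t+1}\ne\pi_t\mid\mathcal F_t)\to I_\pm(\theta).$$
The functions $I_\pm:\mathbb R\to[0,\infty]$ are continuous.

*Proof.* By the comparison preceding (2), the scaled log moment generating function of $G_t$ tends to $\Lambda_\pm(\theta,\cdot)$. So Gärtner–Ellis applies.

Since $W_\theta$ has no atoms, the rate $\Lambda^*$ is infinite at the endpoints of its domain. Being convex and lower semicontinuous, it is then continuous into $[0,\infty]$. Its infima over the open and closed half-lines describing a reversal agree, and equal $I_\pm(\theta)$. The convergence holds along every approximating sequence, so a diagonal argument gives continuity in $\theta$. ∎

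Note that $I_+>0$ exactly when $g_+>0$, and $I_->0$ exactly when $g_-<0$. So $\mathcal C$ is nonempty and compact, with $I_+>I_-$ to its left and $I_->I_+$ to its right.

**Lemma B.4.** Fix $\theta$ and $s>0$. In each case below, for all small $\delta>0$ there is a constant $A$ with the stated property.

(a) Suppose $I_-(\theta)<\min\{I_+(\theta),s\}$. W.h.p., from every round $T\ge e^{sN}$ with $|\theta_T-\theta|\le\delta$, the threshold exceeds $\theta+2\delta$ by round $AT$ without first falling below $\theta-2\delta$.

(b) Suppose $I_+(\theta)>s$, and fix $A'$. W.h.p. the same conclusion holds from every tightening round $T\in[e^{sN},A'e^{sN}]$ with $|\theta_T-\theta|\le\delta$.

*Proof.* (a) Choose $I_-(\theta)<s_1<s_2<\min\{I_+(\theta),s\}$. For small $\delta$ and large $N$, the following hold when both current thresholds are within $3\delta$ of $\theta$:

- a loosening round reverses with probability at least $p=e^{-s_1N}$;
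- a tightening round reverses with probability at most $p'=e^{-s_2N}$, and has $\bar G_t\ge2\mu$ for a constant $\mu>0$.

Start at $T$. Stop at round $AT$, or earlier if $|\theta_t-\theta|>2\delta$ or $D_t>\delta$. The last condition never occurs on the event (1). Let $n_\pm$ count the rounds of each sign, and let $F_\pm$ count the reversals out of each sign. Then
$$\exp(F_+-F_-+pn_-/2-2p'n_+)$$
is a supermartingale, because $1-p(1-e^{-1})\le e^{-p/2}$ and $1+(e-1)p'\le e^{2p'}$.

Reversals alternate, so $|F_+-F_-|\le1$. For fixed $\delta'>0$ and large $N$, Markov's inequality gives
$$\Pr(n_->\delta'T)\le e^{1+2p'AT-p\delta'T/2}\le e^{1-p\delta'T/4}.$$
The sum over $T\ge e^{sN}$ tends to zero, since $s>s_1$. Now apply Lemma B.2 with $\varepsilon=\delta$ and an integer $A$ such that $(\mu/h_1)\log A>5\delta$.

(b) Choose $\lambda>0$ with $\Lambda_+(\theta,-\lambda)<-s$. Chernoff's bound gives $\mu>0$ and $s'>s$ such that tightening rounds near $\theta$ have $\Pr(G_t\le\mu\mid\mathcal F_t)\le e^{-s'N}$. W.h.p. this never happens in the first $O(e^{sN})$ rounds. The threshold then rises by at least $\mu/(h_1(t+1))$ in each round until it leaves the neighborhood. ∎

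**Lemma B.5.** Let $s>0$, and suppose $I_+(\theta)>\min\{I_-(\theta),s\}$ for all $\theta\le b$. Then w.h.p. $\theta_t>b$ for some $t\in[e^{sN},Ce^{sN}]$.

*Proof.* Each $\theta\le b$ is of one of two types. If $I_-(\theta)<s$, Lemma B.4(a) applies. Otherwise Lemma B.4(b) applies and $g_-(\theta)<0$. Cover $[-R,b]$ by finitely many of the resulting intervals $(\theta-\delta,\theta+\delta)$, with $g_-\le-c$ on those of the second type.

Call a round *favorable* if it is tightening or its threshold lies in an interval of the first type. While the threshold is at most $b$, unfavorable rounds have drift bounded above by a negative constant. Since $\theta_t\ge-R$, the mirror image of Lemma B.2 shows that within a constant factor of time, either $b$ is passed or a favorable round occurs.

From a favorable round, Lemma B.4 carries the threshold past the top of its interval within another constant factor. It arrives in a tightening round, which is again favorable. The tops strictly increase, so finitely many repetitions take it above $b$. ∎

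**Part 1.** Choose $s<s'<s_{\min}$. We claim that each $\theta$ has a neighborhood that w.h.p. does not contain all thresholds after round $e^{sN}$.

If both $I_\pm(\theta)$ exceed $s$, this follows from Lemma B.4(b) and its mirror image. Otherwise $\theta\notin\mathcal C$, and it follows from Lemma B.4(a), or its mirror image, at exponent $s'$. Take a finite subcover of $[-R,R]$, and take $\varepsilon$ below its Lebesgue number. This proves $T_\varepsilon>e^{sN}$ w.h.p.

The statement about $[b,b']$ is Lemma B.5 and its mirror image.

**Part 2.** Choose $s_{\max}<s'<s$. By continuity there is $b\in(\min\mathcal C-\varepsilon/2,\min\mathcal C)$ with $I_-(b)<s'$. By Lemma B.5 at exponent $s'$, w.h.p. the threshold exceeds $b$ in some round between $e^{s'N}$ and $e^{sN}$.

Apply Lemma B.4(a) at $b$ with $\delta<\varepsilon/4$. Steps are now $o(1)$, so any descent from above $b$ must visit $[b-\delta,b+\delta]$. From there the threshold returns above $b+2\delta$ before it can fall below $b-2\delta$. Hence it never falls below $\min\mathcal C-\varepsilon$. The other side is symmetric.

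**Part 3.** A positive density gives $g_+>g_-$, so $I_+$ and $I_-$ cannot vanish together. By compactness, $s_{\min}>0$.

By strict Jensen and continuity, $\log\mathbb Ee^{\pm W_\theta}\ge c$ on some closed interval $J$ around $\theta^o$. For large $r$ we have $\mathcal C\subseteq\{g_-<0<g_+\}\subseteq J$. On $J$, both functions $\Lambda_\pm$ are then positive at $\lambda=1$ and $\lambda=-1$. By convexity, the suprema defining $I_\pm$ are attained in $[0,1]$ and are finite.

For $0<|\lambda|\le1$, the function $\lambda^{-1}\log\mathbb Ee^{\lambda\xi^\pm_\theta}$ is $C$-Lipschitz in $\theta$. The function $\lambda^{-1}\log\mathbb Ee^{\lambda W_\theta}$ has derivative at most $-c$ on $J$. Neither constant depends on $r$ or $\lambda$. So for large $r$, $\Lambda_\pm(\theta,\lambda)/\lambda$ is strictly decreasing on $J$.

It follows that $I_+$ strictly decreases and $I_-$ strictly increases wherever they are positive on $J$. They cross only once. ∎

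### B.5 Proof of Theorem 3.6

**Part 1.** Here $\theta^o=L/3$. Assumption 3.2 holds because
$$\Pr(Z\ge L/3)-\Pr(Y=1)=\frac1L\int_{L/3}^{2L/3}\sigma(-z)\,dz>0.$$

Write $\theta=uL$. Let $\bar u$ be $u$ clipped to $[0,1]$, and let $m$ be the length of $[u-\frac14,u]\cap[0,1]$. The function $\sigma(z)-\mathbf 1(z\ge0)$ is integrable. Hence, with error $O(1/L)$ in mean absolute value and uniformly in $u$,
$$\xi^\pm_\theta\approx\pm\tfrac12\mathbf 1(\text{mover}),\qquad W_\theta\approx\mathbf 1(Z\ge\theta)-\mathbf 1(Z\ge L/3).\tag{6}$$
So $g_\pm(uL)\to r(\frac13-\bar u)\pm\frac m2$ uniformly. For $r<3/16$, these limits have the unique zeros
$$u_-=\frac{2r}{3(1+2r)}\in(0,\tfrac14),\qquad u_+=\frac54-\frac{4r}3\in(1,\tfrac54),$$
with slopes $-(r+\frac12)$ and $-\frac12$. Outside any neighborhood of its zero, each limit is bounded away from zero.

Near $u_\pm$, the error is $1/L$ times a linear combination of integrals of $\sigma(z)-\mathbf 1(z\ge0)$. The only endpoints that depend on $u$ are $-uL$ and $(1-u)L$. The derivative of the error in $u$ is therefore exponentially small in $L$.

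Thus Assumption 3.1 holds for large $L$, with $\theta_-<\kappa$ and $\theta_+>L$. This gives $a_-=1$ and $a_+=0$.

**Part 2.** We first show that $\mathcal C/L\to\{1/3\}$. Note that $\mathcal C\subset(\theta_-,\theta_+)$. Suppose that points $\theta\in\mathcal C$ have $\theta/L\to u>1/3$ along a subsequence, and put $\delta=\bar u-1/3$. By (6), locally uniformly in $\lambda$,
$$\Lambda_\pm(\theta,\lambda)\to\log(1-m+me^{\pm\lambda/2})+r\log(1-\delta+\delta e^{-\lambda}).$$
Taking $\lambda$ large gives $\liminf I_-\ge-\log(1-m)-r\log(1-\delta)$.

The limit of $\Lambda_+(\theta,-\lambda)$ is at least $\log(1-m)$ for $\lambda\ge0$, and it is positive for large $\lambda$. By convexity, the supremum defining $I_+$ can be restricted to a bounded interval. So $\limsup I_+\le-\log(1-m)$, which contradicts $I_+=I_-$. The case $u<1/3$ is symmetric.

For the lower bound on time, let $\varepsilon<1/12$ and $|\theta-L/3|\le\varepsilon L$. For each fixed $\lambda>0$, (6) gives, as $L\to\infty$,
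$$I_\pm(\theta)\ge-\log(\tfrac34+\tfrac14e^{-\lambda/2})-r\log(1+\varepsilon e^\lambda)-o(1).$$
Choose $\lambda$ large and then $\varepsilon$ small, so that this exceeds $\log(4/3-\eta)$. Theorem 3.5(1) then applies to this interval.

For the upper bound, Jensen's inequality gives
$$\log\mathbb Ee^{-\lambda U}\ge\log\Pr(E)-\lambda\,\mathbb E[U\mid E]$$
for any bounded $U$ and any event $E$ of positive probability. Take $\theta\in\mathcal C$ and a small $\delta>0$.

- For $U=\xi^+_\theta$, let $E$ be the event of not moving. It has probability $3/4$, and the conditional mean is at most $-c/L$.
- For $U=W_\theta$, let $E$ be the event that $|Z-L/3|>\delta L$ and $Y=\mathbf 1(Z>L/3)$. It has probability $1-2\delta-o(1)$, and on it $W_\theta\le e^{-\delta L/2}$.

The weighted sum of the two conditional means is negative for large $L$. Hence $I_+(\theta)\le\log\frac43-r\log(1-2\delta)+o(1)$. As $\delta$ is arbitrary, $\limsup_Ls_{\max}\le\log\frac43$. Theorem 3.5(2) completes the proof. ∎

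### B.6 Proof of Theorem 4.2

After an affine change of coordinates, the cost is a multiple of squared Euclidean distance, and $X$ is standard Gaussian in case (b). Since human labels are noisy, w.h.p. the loss on $\mathcal S_0$ is coercive and strictly convex. All $\beta_t$ then exist and are almost surely nonzero. Write $n_t=\beta_t/\|\beta_t\|$.

It suffices to show that for each unit vector $n$ there are $s,\varepsilon>0$ such that
$$\mathcal E=\{\|n_t-n\|\le\varepsilon\text{ for all }t\ge e^{sN}\}$$
has probability tending to zero. A finite cover of the sphere then bounds the diameter of $\{n_t:t\ge e^{sN}\}$ from below w.h.p., for the least $s$ in the cover. The disagreement probability is continuous, and positive for distinct unit vectors, so the theorem follows.

Fix $n$, and let $0<s<1$, to be chosen in Step 4. Put $T=\lceil e^{sN}/\varepsilon\rceil$. We choose $\varepsilon$ last. The symbol $\omega$ denotes error bounds that hold on $\mathcal E$, outside an event of vanishing probability, and that tend to zero with $\varepsilon$.

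**Step 1: the parameter and Hessian are nearly constant.** Let $x^n$ be the best response to $f_n=\mathbf 1(n\cdot\tilde x\ge0)$. Define
$$\langle\phi\rangle=r\,\mathbb E\phi(X,Y)+\mathbb E\phi(X^n,f_n(X^n)).$$
For almost every $x$, as $n',n''\to n$, we have $x^{n'}\to x^n$ and the mover status of $x$ stabilizes. If $x$ is not a mover, then also $f_{n''}(x)\to f_n(x)$. This includes the case where $f_n$ is constant and nobody moves.

Let $\phi$ be continuous with polynomial growth, and independent of $y$ on $\{n\cdot\tilde x=0\}$. Then for $T\le t\le4T$,
$$\Big|\frac1{Nt}\sum_{\mathcal S_t}\phi-\langle\phi\rangle\Big|\le\omega.\tag{7}$$
Indeed, Doob's inequality lets us replace every batch by its conditional mean. Rounds before $e^{sN}+2$ contribute $O(\varepsilon)$, and dominated convergence handles the others.

The function $\chi(\rho)=\langle(\sigma(\rho\,n\cdot\tilde x)-y)\,n\cdot\tilde x\rangle$ is strictly increasing. It changes sign because human labels are noisy. Let $\rho$ be its zero, and set $\beta^*=\rho n$.

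The empirical version of $\chi$, with $n_t$ in place of $n$, is increasing and vanishes at $\|\beta_t\|$. Replacing $n_t$ by $n$ at a fixed argument changes it by $O(\varepsilon)$. Applying (7) just to either side of $\rho$ therefore gives
$$\|\beta_t-\beta^*\|\le\omega\qquad(T\le t\le4T).\tag{8}$$
By (7), including its case $\phi=\|\tilde x\|^3$, the normalized Hessians of the loss between these iterates are within $\omega$ of
$$H=\langle\sigma'(\beta^*\cdot\tilde x)\,\tilde x\tilde x^\top\rangle\succ0.$$
Write $|v|^2=v^\top Hv$.

**Step 2: the velocity performs an ascent.** Let $v_t=t(\beta_t-\beta_{t-1})$. For $T\le t<4T$, the first-order conditions give
$$v_{t+1}=H_t^{-1}\frac1N\sum_{\mathcal B_t}(y-\sigma(\beta_t\cdot\tilde x))\tilde x,\qquad\|H_t-H\|\le\omega.$$
Each batch has $\sum\|\tilde x\|^2\le CN$, except with probability $e^{-N}$. Since $s<1$, w.h.p. this holds for all these batches. So $v_t$ is bounded by a constant independent of $s$ and $\varepsilon$, and replacing $\beta_t$ by $\beta^*$ inside $\sigma$ costs $\omega$.

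A mover satisfies $\beta_{t-1}\cdot\tilde x=0$, so its label is $\mathbf 1(v_t\cdot\tilde x\ge0)$. With $\operatorname{sgn}0=1$, define
$$\begin{aligned}
g&=r\,\mathbb E[(Y-\sigma(\beta^*\cdot\tilde X))\tilde X]+\mathbb E[(f_n(X)-\sigma(\beta^*\cdot\tilde X))\tilde X;\ X^n=X],\\
\Phi(v)&=\tfrac12\,\mathbb E\big[|v\cdot\tilde X^n|;\ X^n\ne X\big],\\
k_t&=\tfrac12\,\mathbb E\big[\operatorname{sgn}(v_t\cdot\tilde X^{n_{t-1}})\tilde X^{n_{t-1}};\ X^{n_{t-1}}\ne X\mid\mathcal F_t\big].
\end{aligned}$$
For $T<t<4T$, dominated convergence gives
$$|v_{t+1}-v_t^+-\zeta_t|\le\omega,\qquad v_t^+=H^{-1}(g+k_t).$$
Here $\zeta_t$ is $H^{-1}\frac1N\sum_{\mathcal B_t}(y-\sigma(\beta^*\cdot\tilde x))\tilde x$ minus its conditional mean. It also gives $k_t\cdot u\le\Phi(u)+\omega\|u\|$ for all $u$, and $k_t\cdot v_t\ge\Phi(v_t)-\omega$.

Let
$$V(v)=\Phi(v)+g\cdot v-\tfrac12|v|^2.$$
Completing the square, as in the concave-convex procedure [13], yields for all $u$ in a fixed bounded set
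$$V(u)\ge V(v_t)+\tfrac12|v_t^+-v_t|^2-\tfrac12|u-v_t^+|^2-\omega.\tag{9}$$

Call $v$ *critical* if $Hv-g\in\partial\Phi(v)$. The critical points form a compact set, and $V(v)=\frac12|v|^2$ on it. For every $\delta>0$ there is $\alpha>0$ such that, for small $\varepsilon$:

- **(P1)** If $|v_t^+-v_t|<\alpha$, then $v_t$ is within $\delta$ of a critical point.
- **(P2)** If $|v_t^+-v_t|\ge\alpha$ and $|\zeta_t|\le\alpha/2$, then $V(v_{t+1})\ge V(v_t)+\alpha^2/4$.

To see (P1), take any limit $(v,k)$ of pairs $(v_t,k_t)$ as $\alpha,\varepsilon\to0$. It has $k\in\partial\Phi(v)$ and $Hv=g+k$. Property (P2) follows from (9).

**Step 3: the shape of $V$.** We show that $V$ has finitely many critical values and finitely many local maximizers, and that $0$ is not a local maximizer.

If $f_n$ is constant, then $\Phi=0$. Also $g\ne0$, since $g=0$ would force $\operatorname{Cov}(X,Y)=0$. The only critical point is $H^{-1}g\ne0$.

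Otherwise the movers have mass $m>0$. There are arbitrarily small $u$ with $V(u)+V(-u)=2\Phi(u)-|u|^2>0$, so $0$ is not a local maximizer.

Rotate so that the boundary is $x_1=\theta$, and write $v\cdot\tilde x=a+a'(x_1-\theta)+v_\perp\cdot x_\perp$. Best responses change only $x_1$, so $x_\perp$ remains an independent standard Gaussian. The function $V$ is a strictly concave quadratic in $a'$. Maximizing over $a'$ puts its critical points and local maximizers in bijection with those of
$$\frac m2\,\mathbb E|a+b\xi|+g_0a+g_\perp\cdot v_\perp-\frac{h'}2a^2-\frac h2b^2,\qquad b=\|v_\perp\|,\quad\xi\sim\mathcal N(0,1),$$
for some $g_0,g_\perp$. Here $h=\langle\sigma'(\beta^*\cdot\tilde x)\rangle$, and $h'\in(0,h]$ is a Schur complement.

Critical points with $b=0$ have $a=0$ or $h'a=g_0\pm m/2$, so there are at most three. This settles $d=1$.

For $b>0$, put $z=a/b$, and let $\varphi,F$ be the standard normal density and distribution function. Then $\Phi=m[a(F(z)-\frac12)+b\varphi(z)]$. The critical point equations are
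$$h'a=g_0+m(F(z)-\tfrac12),\qquad(hb-m\varphi(z))\,v_\perp/b=g_\perp .$$
So $hb=m\varphi(z)\pm\|g_\perp\|$, and $z$ is a zero of
$$h'z\big(m\varphi(z)\pm\|g_\perp\|\big)-h\big(g_0+m(F(z)-\tfrac12)\big).$$
The second derivative of this function is $m\varphi(z)[h'(z^3-3z)+hz]$. By Rolle's theorem, there are at most five zeros for each sign. Hence there are finitely many critical pairs $(a,b)$, and finitely many critical values. If $g_\perp\ne0$, there are finitely many critical points.

If $g_\perp=0$, we show that no critical point with $b>0$ is a local maximizer. At such a point $hb=m\varphi(z)$, and the second derivative in the $(a,b)$-direction $(1,-z)$ is
$$h(1+z^2)^2-h'-hz^2=(h-h')+h(z^2+z^4).$$
This is positive unless $z=0$ and $h'=h$. In that case $g_0=0$, so only $\Phi$ varies along the circle $a^2+b^2=\text{const}$. There it is a positive multiple of
$$\frac{z(F(z)-\frac12)+\varphi(z)}{\sqrt{1+z^2}}=\varphi(0)\Big(1+\frac{z^4}{12}+O(z^6)\Big),$$
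which has a strict local minimum at $z=0$. This completes Step 3.

**Step 4: local maximizers are traps.** By Step 3, each local maximizer $v^*$ is strict and isolated among critical points. Choose a closed ball around it, of radius at most $|v^*|/2$, in which it is the only critical point and the only maximizer. Choose $\mu>0$ with $V\le V(v^*)-2\mu$ on the boundary sphere. The *trap* of $v^*$ is the part of the ball where $V\ge V(v^*)-\mu$.

Suppose $v_t$ is in the trap and $|\zeta_t|\le\alpha_0$, for a small constant $\alpha_0$. By (9), $V\ge V(v_t)-\mu/2$ along the segments from $v_t$ to $v_t^+$ and from $v_t^+$ to $v_{t+1}$. These segments therefore cannot cross the sphere.

If $V(v_t)\ge V(v^*)-\mu/2$, it follows that $v_{t+1}$ is in the trap. Otherwise $v_t$ is bounded away from all critical points, and (P1) and (P2) give $V(v_{t+1})\ge V(v_t)$. Again $v_{t+1}$ is in the trap.

Sub-Gaussian concentration gives $\Pr(|\zeta_t|>\alpha_0\mid\mathcal F_t)\le e^{-c_0N}$ for large $N$, with $c_0$ independent of $s$ and $\varepsilon$. Fix $s<\min\{c_0,1\}$. Then w.h.p. no trap is left between rounds $T$ and $4T$.

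**Step 5: a trap is reached.** Let $Q$ be the number of critical values. The vector $(Y-\sigma(\beta^*\cdot\tilde X))\tilde X$ lies in no affine hyperplane, since both labels are possible on a set of positive measure. Its large-deviation rate is therefore continuous near its mean, where it vanishes.

The model-annotated part of $\zeta_t$ is conditionally independent of the human part, and tends to zero in probability uniformly over histories. By the large-deviation lower bound and a finite net, there is $\delta_1>0$ such that for every $\alpha>0$ and large $N$,
$$\Pr(|\zeta_t-z|\le\alpha/2\mid\mathcal F_t)\ge e^{-sN/(3Q)}\qquad\text{for all }|z|\le2\delta_1.\tag{10}$$

The critical points that are not local maximizers form a compact set. So there is $\mu'>0$ such that each of them, $v'$, has a point $u$ with $|u-v'|\le\delta_1$ and $V(u)\ge V(v')+3\mu'$.

Choose $\delta\le\delta_1/2$ with two properties. First, $V$ varies by at most $\mu'$ over distance $\delta$ in the bounded region under consideration. Second, each trap contains the $\delta$-ball around its maximizer. Take $\alpha\le\delta$ as in (P1) and (P2).

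While $v_t$ is outside the traps, set an $\mathcal F_t$-measurable target $z_t$ for the noise, and call the round *successful* if $|\zeta_t-z_t|\le\alpha/2$.

- If $|v_t^+-v_t|\ge\alpha$, set $z_t=0$. Success raises $V$ by at least $\alpha^2/4$.
- Otherwise $v_t$ is within $\delta$ of a critical point $v'$ that is not a local maximizer. Set $z_t=u-v_t^+$, so that $|z_t|\le2\delta_1$. Success raises $V$ from at most $V(v')+\mu'$ to at least $V(v')+2\mu'$.

In a run of successes, the second case occurs at most once per critical value. Since $V(v_t)$ is bounded, some constant number $M$ of consecutive successes reaches a trap.

Split $(T,2T)$ into blocks of $M$ rounds. In each block, set $z_t=0$ whenever the rule above does not apply or $Q$ nonzero targets have already been used. By (10), each block is entirely successful with conditional probability at least $2^{-M}e^{-sN/3}$, whatever the history. There are $\Omega(e^{sN})$ blocks, so w.h.p. one is entirely successful.

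**Conclusion.** On $\mathcal E$, outside an event of vanishing probability, some local maximizer $v^*\ne0$ satisfies $|v_t-v^*|\le|v^*|/2$ for all $2T<t\le4T$. Then
$$|\beta_{4T}-\beta_{2T}|=\Big|\sum_{2T<t\le4T}\frac{v_t}t\Big|\ge\frac{|v^*|}4 .$$
For small $\varepsilon$ this contradicts (8). Hence $\Pr(\mathcal E)\to0$. ∎

### B.7 Proof of Proposition 4.3

Let $\mathcal L$ be the population logistic loss under $D^o$. Its minimizer $\beta^o$ is nonzero because $\operatorname{Cov}(X,Y)\ne0$. A sampled label has zero expected residual wherever the agent moves. Hence
$$G_t:=\frac1N\sum_{\mathcal B_t}(y-\sigma(\beta_t\cdot\tilde x))\tilde x=-\frac KN\nabla\mathcal L(\beta_t)+\zeta_t,\qquad\mathbb E[\|\zeta_t\|^4\mid\mathcal F_t]\le C/N^2.$$

Fix a small $\delta>0$. By the Hájek–Rényi martingale inequality, w.h.p. $\sum_{j<t}\|\zeta_j\|^2\le\delta t$ for all $t$. By the strong law, w.h.p. all normalized empirical Hessians lie between $cI$ and $CI$ on the unit ball around $\beta^o$.

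While $\|\beta_t-\beta^o\|$ is below a small constant, $\|G_t\|/(t+1)$ is small. Strong convexity then keeps $\beta_{t+1}$ in the unit ball, with
$$\beta_{t+1}-\beta_t=\frac{H_t^{-1}G_t}{t+1},\qquad cI\preceq H_t\preceq CI.$$
On this ball, $E_t=\mathcal L(\beta_t)-\mathcal L(\beta^o)$ is comparable to both $\|\nabla\mathcal L(\beta_t)\|^2$ and $\|\beta_t-\beta^o\|^2$. Taylor's theorem and Young's inequality give, for some $c\in(0,1)$,
$$E_{t+1}\le\Big(1-\frac c{t+1}+\frac C{(t+1)^2}\Big)E_t+\frac{C\|\zeta_t\|^2}{t+1}.$$
Iterating and summing by parts,
$$E_t\le CE_0+Ct^{-c}\sum_{j<t}(j+1)^{c-1}\|\zeta_j\|^2\le C'(E_0+\delta).$$
Since $E_0\to0$ in probability, the induction continues for all $t$ when $\delta$ is small. As $\delta$ is arbitrary, $\sup_t\|\beta_t-\beta^o\|\to0$ in probability. The disagreement probability is continuous at $\beta^o\ne0$, so $T_\varepsilon=0$ w.h.p. ∎
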